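# Optimal shifts for the KL divergence with negative probabilities: exponentially small bias and the sharp noise threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shifted Kullback–Leibler (sKL) divergence of Pfahler et al. remains defined when noise makes entries of a probability vector negative. For i.i.d. Gaussian noise of size $\sigma\to0$, their shifts reproduce the KL divergence with a bias of order $\sigma^2$. We choose the shifts using the marginal laws of the noise. For distinct probability vectors, the bias then falls to $O(e^{-c/\sigma^2})$, under any sub-Gaussian noise with arbitrary dependence. We also treat noise that exceeds the probabilities themselves. Suppose that $m$ entries have comparable weight and are at least $\tau\le1/(2m)$. Under independent sub-Gaussian noise, explicit shifts recover the KL divergence whenever $\sigma=o(\tau(\log m)^{3/2})$. For Gaussian noise, no method works beyond this threshold. We find the exact exponent of the smallest possible error and show that the sKL divergence attains it.

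## I. Introduction

### A. Motivation

Evaluating $D=D_{\rm KL}(\mathbf p\|\mathbf q)=\sum_ip_i\log(p_i/q_i)$ becomes difficult when only an approximation $\mathbf y=\mathbf q+\mathbf x$ is available, since $\mathbf y$ may have negative entries. Pfahler et al. [1] introduced the sKL divergence for this situation. Their main result, Theorem 3 of [1], concerns i.i.d. Gaussian noise with mean zero and variance $\sigma^2$. With their dynamic choice of shifts, the noise average satisfies

$$
\langle D_{\rm sKL}(\mathbf p\|\mathbf y)\rangle=D+\beta+O(\sigma^4),\qquad \beta=\sigma^2\sum_{p_i>0}\frac{p_i}{2q_i^2}. \tag{1}
$$

This leaves a bias of order $\sigma^2$ and covers a single noise model. It is also an expansion for fixed $\mathbf q$ and $\sigma\to0$, where the negative entries that matter are exponentially rare. We improve it in three ways.

1. For $\mathbf q\ne\mathbf p$, we remove the bias to all orders in $\sigma$. The bound is nonasymptotic and needs neither Gaussianity nor independence (Theorem 2).
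2. We give explicit shifts whose root-mean-square error tends to zero, uniformly in $\mathbf q$, even when nearly half of the entries are negative (Theorem 3).
3. For Gaussian noise, we determine the largest tolerable noise level and the exact exponent of the optimal error. The lower bounds apply to every function of $\mathbf y$ (Theorem 4).

Unlike the rule of [1], our rules use the marginal laws of the noise. In the setting of (1), this means knowing $\sigma$. Theorems 3 and 4 also use a lower bound on the relevant $q_i$.

### B. Related work

The reciprocal of a positive Gaussian mean has a known unbiased estimator [2,3]. Our correction (5) is an integrated version of it, adapted to other noise laws. It rests on the classical integral representation of the logarithm; see [4] for other uses of that representation.

Polynomial approximation and pairs of priors are established tools for estimating nonsmooth functionals in Gaussian noise [5,6]. Collier and Comminges [7] treat general additive functionals of bounded means, under assumptions on their polynomial approximation rates. Estimation of the KL divergence from samples [8,9] concerns a different observation model.

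Two works are closest to Theorems 3 and 4. Carpentier et al. [10] found the scale $(\log n)^{-3/2}$ for estimating the smallest of $n$ Gaussian means. We borrow their idea of combining Chebyshev polynomials with empirical Laplace transforms, together with the approximation of monomials in [11,12]. Polyanskiy and Wu [13] express minimax errors for separable functionals through a modulus of continuity, which they evaluate in several models by complex analysis. Our use of duality follows theirs. The additions here are the threshold and exact exponent for the KL divergence on the probability simplex, and their attainment by shifts.

Section II defines the shifts and states the results. Section III compares them with the dynamic choice, and Section IV concludes. Appendix A contains the proofs, and Appendix B treats the extremal problem behind the exponent.

## II. Theory

### A. The sKL divergence

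Let $\mathbf p,\mathbf q\in\mathbb R^n$ be probability vectors. Put $S=\{i:p_i>0\}$ and $m=|S|$, and assume $q_i>0$ on $S$. Sums over $i$ run over $S$ unless stated otherwise. Positive constants $c,C$ may change from line to line.

As in [1], the shifts vanish outside $S$, and

$$
D_{\rm sKL}(\mathbf p\|\mathbf y)=\sum_i(p_i+\varepsilon_i)\log\frac{p_i+\varepsilon_i}{y_i+\varepsilon_i},\qquad \varepsilon_i\ge0,\quad y_i+\varepsilon_i>0.
$$

We abbreviate this to $D_{\rm sKL}$. The dynamic choice of [1] is $\varepsilon_i=0$ for $y_i>0$ and $\varepsilon_i=|y_i|+f(|y_i|)$ otherwise, for a nonnegative function $f$.

### B. Properties

Set $A(\mathbf y)=\sum_i(p_i-y_i)$. Let $D^+=\sum_ip_i\log(p_i/y_i)$ if $\mathbf y$ is positive on $S$, and $D^+=\infty$ otherwise. Consider the shifts

$$
\varepsilon_i=\lambda+\max(-y_i,0),\qquad i\in S,\quad\lambda\ge0,
$$

where the divergence at $\lambda=0$ is understood to be $D^+$. This one-parameter family can match any estimate $W$ of $D$, up to errors linear in the noise.

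**Theorem 1.** *For $W\in\mathbb R$ and $\eta>0$, there is a smallest $\lambda\ge0$ with $D_{\rm sKL}\le\max\{W,A(\mathbf y)+\eta\}$. At this $\lambda$,*

$$
D_{\rm sKL}=\min\big\{D^+,\max\{W,A(\mathbf y)+\eta\}\big\}, \tag{2}
$$

$$
|D_{\rm sKL}-D|\le|W-D|+\eta+\Big|\sum_ix_i\Big|+\Big|\sum_i\frac{p_ix_i}{q_i}\Big|. \tag{3}
$$

We call this the *calibrated choice* with *target* $W$. The value of $\lambda$ can be found by bisection.

### C. Parameter choice

We assume throughout that each noise entry is sub-Gaussian:

$$
M_i(t):=\langle e^{-tx_i}\rangle\le e^{\sigma^2t^2/2}\qquad(t\in\mathbb R). \tag{4}
$$

This covers Gaussian noise and all centered errors bounded by $\sigma$. It implies $\langle x_i\rangle=0$, $\langle x_i^2\rangle\le\sigma^2$ and $M_i\ge1$.

#### 1. Choice for weak noise

For a cutoff $t_0\in(0,\infty]$, define

$$
\ell_i(y)=\int_0^\infty\Big(\mathbf 1_{t\le t_0}\frac{e^{-ty}}{M_i(t)}-e^{-t}\Big)\frac{dt}t,\qquad W_{t_0}=\sum_ip_i\big(\log p_i+\ell_i(y_i)\big). \tag{5}
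$$

#### 2. Choice for strong noise

Now suppose that $q_i\ge\tau>0$ on $S$, so that $\tau\le1/m$. Let $\Lambda\ge1$ satisfy

$$
\operatorname{Var}\sum_if_i(x_i)\le\Lambda\sum_i\operatorname{Var}f_i(x_i)
$$

for all square-integrable $f_i(x_i)$. One can take $\Lambda=1$ for pairwise independent noise, and $\Lambda=j+1$ if each entry is independent of all but $j$ others. Put

$$
\rho=\frac\tau\sigma,\qquad N=\frac1{\Lambda\sum_ip_i^2},\qquad\theta_N=\rho(\log N)^{3/2}.
$$

Thus $N$ is an effective number of entries. Assume $N\ge3$, and let $R=\sqrt{\log N}$ and $d=\lfloor R^2/10\rfloor$. Using the Chebyshev polynomials $T_j$, define coefficients $c_{k,j}$ by

$$
P_k(u)=2^{-k}\sum_{l:\,|k-2l|\le d}\binom kl T_{|k-2l|}(u)=\sum_{j=0}^dc_{k,j}u^j.
$$

With $k=\lfloor Rt\rfloor$ inside the integral, set

$$
e_i(z)=\frac{e^{-z(y_i-\tau)/\sigma}}{M_i(z/\sigma)},\qquad h_i=\int_1^\infty e^{-\rho t}\sum_{j=0}^dc_{k,j}\,e_i\Big(t-\frac{k-j}R\Big)\frac{dt}t.
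$$

Our choice is

$$
W=W_{1/\sigma}+\sum_ip_ih_i,\qquad\eta=\frac1{\rho\sqrt N}. \tag{6}
$$

### D. Negative entries due to general noise

Let $\beta$ be as in (1), and put

$$
B=\sum_i\Big(p_i\log\frac{p_i}{q_i}-p_i+q_i\Big),\qquad\omega=\sigma\sum_i\Big(\Big|1-\frac{p_i}{q_i}\Big|+\frac{\sigma^2p_i}{q_i^3}\Big).
$$

Note that $B=D-A(\mathbf q)\ge0$, with equality only for $\mathbf q=\mathbf p$.

**Theorem 2.** *Assume (4), with arbitrary dependence between the entries. For $t_0\in[\sqrt2/\sigma,\infty]$, the calibrated choice with target $W_{t_0}$ satisfies*

$$
-\sum_i\frac{p_ie^{-t_0q_i}}{t_0q_i}\le\langle D_{\rm sKL}\rangle-D\le\eta+(\beta-B)_++2\omega\exp\Big(-\frac{(B-\beta)_+^2}{2\omega^2}\Big).
$$

*In particular, fix $\mathbf q\neq\mathbf p$ and take $\eta=e^{-1/\sigma^2}$. As $\sigma\to0$, the choice $t_0=\infty$ gives*

$$
\langle D_{\rm sKL}\rangle=D+O(e^{-c/\sigma^2}),
$$

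*where $c$ depends on $\mathbf p,\mathbf q$. The choice $t_0=\sigma^{-3/2}$ gives bias $O(e^{-c/\sigma^{3/2}})$ together with root-mean-square error $O(\sigma)$.*

At $\mathbf q=\mathbf p$, the upper bound is $\eta+\beta+O(\sigma^3)$, so we claim no gain over (1) at that point.

For an estimate $W(\mathbf y)$, define

$$
\operatorname{err}(W)=\sup_{\mathbf q}\big\langle(W-D)^2\big\rangle^{1/2},
$$

where the supremum runs over all probability vectors with $q_i\ge\tau$ on $S$.

**Theorem 3.** *Assume (4), $N\ge3$ and $\theta_N\ge1$. The calibrated choice (6) satisfies*

$$
\operatorname{err}(D_{\rm sKL})\le C\Big(e^{-\sqrt{\theta_N}/15}+\frac1{\rho N^{3/8}}\Big)
$$

*with an absolute constant $C$. The right-hand side tends to zero whenever $\theta_N\to\infty$.*

### E. Negative entries due to Gaussian noise

The optimal error is governed by an obstacle problem on the half-plane $\mathbb H=\{\operatorname{Re}z>0\}$. Let $\psi(z)=(1-|z|^2)_+$, and for $t,a>0$ define

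$$
V(t)=\inf\{u(t):u\text{ superharmonic on }\mathbb H,\ u\ge\psi\},\qquad\Phi(a)=\inf_{t>0}\{at+V(t)\}.
$$

Appendix B shows that the following limit exists and lies in the stated range:

$$
\kappa=\lim_{t\to\infty}tV(t)\in\Big[\frac4{3\pi},\frac45\Big].
$$

Let $r_*$ be the infimum of $\operatorname{err}(W)$ over all measurable $W$, which may depend on $\mathbf p,\sigma,\tau$. Let $r_{\rm sKL}\ge r_*$ be the infimum over calibrated sKL divergences. Our main result is the following.

**Theorem 4.** *Let the noise be i.i.d. Gaussian with mean zero and variance $\sigma^2$, and take $\Lambda=1$. Consider any sequence of problems with*

$$
m\to\infty,\qquad\tau\le\frac1{2m},\qquad\frac{\log N}{\log m}\to1.
$$

*Put $\theta=\rho(\log m)^{3/2}$. The following statements hold for both $r=r_*$ and $r=r_{\rm sKL}$.*

*(i) $r\to0$ if and only if $\theta\to\infty$.*

*(ii) If $\theta\to\infty$ and $\rho\le\sqrt{\log m}$, then*

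$$
r=e^{-(1+o(1))E},\qquad E=\frac{\log m}2\,\Phi\Big(\frac{2\rho}{\sqrt{\log m}}\Big).
$$

*If moreover $\rho=o(\sqrt{\log m})$, this becomes*

$$
r=\exp\Big(-(1+o(1))\sqrt{2\kappa\tau/\sigma}\,(\log m)^{3/4}\Big).
$$

*(iii) If $\rho\ge\sqrt{\log m}$, then $c/(\rho\sqrt m)\le r\le C/(\rho\sqrt N)$ for large $m$, with absolute constants.*

The condition on $N$ holds, for example, if $\max_ip_i\le m^{-1+o(1)}$. The lower bounds do not need it.

## III. Application

We compare the two choices of shifts for uniform $\mathbf p$ on $n$ states, with $\tau=1/(2n)$ and i.i.d. Gaussian noise.

Take $\mathbf q=\mathbf p$, so that $D=0$. Every summand of $D_{\rm sKL}$ is at least $p_i-y_i$, which has mean zero. The dynamic choice leaves positive entries unshifted. Hence, for every $f$ and with $Z$ standard Gaussian, it satisfies

$$
\langle D_{\rm sKL}\rangle\ge\big\langle\big(n\sigma Z-\log(1+n\sigma Z)\big)\mathbf 1_{Z>0}\big\rangle.
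$$

The right-hand side is a positive, increasing and unbounded function of $n\sigma$. The dynamic choice therefore needs $n\sigma\to0$. The calibrated choice needs only $n\sigma=o((\log n)^{3/2})$, and by Theorem 4 this condition cannot be relaxed.

For example, let $\sigma=(\log n)/n$. At $\mathbf q=\mathbf p$, each entry is negative with probability tending to $1/2$, and the bias of the dynamic choice diverges. Optimally calibrated shifts have worst-case error

$$
\exp\big(-(\sqrt\kappa+o(1))(\log n)^{1/4}\big)\to0.
$$

## IV. Summary and Outlook

For $\mathbf q\ne\mathbf p$, the bias in (1) can be made exponentially small within the sKL family, under general sub-Gaussian noise. For Gaussian noise, the same family attains the optimal threshold and error exponent among all methods.

The targets in Theorems 2 and 3 are explicit. The target with the exact exponent comes from a convex minimization, and we have no closed form for it or for $\kappa$. Our results concern the value of the divergence under noise with known marginals. They do not cover its gradients, or the deterministic tensor-train errors studied numerically in [1].

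## Appendix A: Proofs

### 1. Proof of Theorem 1

The derivative of the $i$th summand with respect to $\varepsilon_i$ is $\log u+1-u\le0$, where $u=(p_i+\varepsilon_i)/(y_i+\varepsilon_i)$. The summand tends to $p_i-y_i$ as $\varepsilon_i\to\infty$. Thus $D_{\rm sKL}$ is continuous and nonincreasing in $\lambda$, with limits $D^+$ at $0$ and $A(\mathbf y)$ at $\infty$. This proves existence and (2).

We have $A(\mathbf y)=D-B-\sum_ix_i$. Convexity of $-\log$ gives $D^+\ge D-\sum_ip_ix_i/q_i$. By (2), $D_{\rm sKL}$ lies between $\min\{D^+,W\}$ and $\max\{W,A(\mathbf y)+\eta\}$. These facts give (3). ∎

### 2. Proof of Theorem 2

Recall that $-\log q=\int_0^\infty(e^{-tq}-e^{-t})\,dt/t$ for $q>0$. For every $t_0>0$, it follows that

$$
\langle\ell_i(y_i)\rangle=-\log q_i-\int_{t_0}^\infty e^{-tq_i}\frac{dt}t. \tag{7}
$$

The exchange of integrals is justified near $t=0$ by (4) and $|e^{-ty}-1|\le t|y|e^{|y|}$, and elsewhere by Tonelli's theorem. In particular, $W=W_{t_0}$ is almost surely finite.

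Since $M_i\ge1$, we have $W\le D^+$. Therefore (2) gives

$$
W\le D_{\rm sKL}\le W+\eta+(A(\mathbf y)-W)_+. \tag{8}
$$

The first inequality and (7) prove the lower bound.

For the upper bound, put $a_i(t)=\mathbf 1_{t\le t_0}/M_i(t)$ and $j_i=\int_0^\infty a_i(t)e^{-tq_i}dt$. By (4) and $t_0\ge\sqrt2/\sigma$, we have $(1-\sigma^2t^2/2)_+\le a_i(t)\le1$. Using $e^{-ty_i}\ge e^{-tq_i}(1-tx_i)$, we obtain

$$
\ell_i(y_i)\ge-\log q_i-\frac{\sigma^2}{2q_i^2}-j_ix_i,\qquad0\le\frac1{q_i}-j_i\le\frac{\sigma^2}{q_i^3}.
$$

Consequently

$$
A(\mathbf y)-W\le\beta-B+X,\qquad X=\sum_i(p_ij_i-1)x_i.
$$

Hölder's inequality and (4) give $\langle e^{tX}\rangle\le e^{\omega^2t^2/2}$, whatever the dependence. Hence $\Pr(X>u)\le e^{-u^2/2\omega^2}$ for $u\ge0$, and

$$
\langle(\beta-B+X)_+\rangle\le(\beta-B)_++\int_{(B-\beta)_+}^\infty e^{-u^2/2\omega^2}du.
$$

The integral is at most $2\omega\exp(-(B-\beta)_+^2/2\omega^2)$. Together with (8) and $\langle W\rangle\le D$, this proves the upper bound. The asymptotic bias statements follow from $B>0$, $\beta=O(\sigma^2)$ and $\omega=O(\sigma)$.

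Finally, the standard deviation of $e^{-ty_i}/M_i(t)$ is at most $e^{-tq_i}(e^{2\sigma^2t^2}-1)^{1/2}$. By Minkowski's inequality and $e^u-1\le ue^u$,

$$
\operatorname{sd}\ell_i(y_i)\le\sqrt2\,\sigma\int_0^{t_0}e^{-tq_i+\sigma^2t^2}dt. \tag{9}
$$

This is at most $3\sigma/q_i$ if $t_0\le q_i/(2\sigma^2)$, which holds for $t_0=\sigma^{-3/2}$ and small $\sigma$. Now (3) and (7) give the last claim. ∎

### 3. Proof of Theorem 3

Put $\xi_i=(q_i-\tau)/\sigma\ge0$ and

$$
F(\xi)=\int_1^\infty e^{-t(\rho+\xi)}\frac{dt}t.
$$

For $t_0=1/\sigma$, equations (7) and (9) give $-\log q_i=\langle\ell_i(y_i)\rangle+F(\xi_i)$ and $\operatorname{sd}\ell_i(y_i)\le4/\rho$. Each of the last two terms of (3) has root mean square at most $1/(\rho\sqrt N)$. For $\sum_ix_i$, this uses $\tau\le1/m$ and $\sum_ip_i^2\ge1/m$.

Suppose that each $h_i$ in (6) is any function of $y_i$ that estimates $F(\xi_i)$ with absolute bias at most $b_0$ and standard deviation at most $v_0$. The definition of $N$ and (3) then give

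$$
\operatorname{err}(D_{\rm sKL})\le b_0+\frac{v_0}{\sqrt N}+\frac7{\rho\sqrt N}. \tag{10}
$$

We now bound $b_0$ and $v_0$ for the explicit $h_i$. Expanding $\cos^k$ shows that the sum defining $P_k(u)$ equals $u^k$ if the restriction on $l$ is dropped. Since $|T_j|\le1$ on $[0,1]$, Hoeffding's inequality gives

$$
|P_k(u)-u^k|\le2e^{-(d+1)^2/2k}\le2e^{-R^3/(200t)}\qquad(0\le u\le1,\ k=\lfloor Rt\rfloor).
$$

We have $\langle e_i(z)\rangle=e^{-z\xi_i}$. Thus the sum inside $h_i$ has mean $e^{-(t-k/R)\xi_i}P_k(e^{-\xi_i/R})$, which is within $2e^{-R^3/(200t)}$ of $e^{-t\xi_i}$. Substituting $t=R^3w$, we can take

$$
b_0=2\int_0^\infty e^{-\theta_Nw-1/(200w)}\frac{dw}w\le Ce^{-\sqrt{\theta_N}/15}.
$$

Here we applied the arithmetic–geometric mean inequality to half of the exponent, and $\theta_N\ge1$ to the other half.

The Chebyshev recurrence gives $\sum_j|c_{k,j}|\le3^d\le N^{0.11}$. All arguments $z$ of $e_i$ lie in $[0,(d+1)/R]$, where (4) gives $\operatorname{sd}e_i(z)\le e^{z^2}\le CN^{0.01}$. We can therefore take $v_0=CN^{1/8}/\rho$, and (10) proves the bound. The last claim follows from $\rho^{-1}N^{-3/8}\le C/\theta_N$. ∎

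### 4. Proof of Theorem 4: upper bounds

Sufficiency in (i) follows from Theorem 3. For the other bounds, put $R=\sqrt{\log N}$, $L=R^2/2$ and $E_N=L\Phi(2\rho/R)$.

For Gaussian noise, $e_i(z)$ is defined for all $z\in\mathbb H$. It has mean $e^{-z\xi_i}$ and satisfies $\langle|e_i(z)|^2\rangle\le e^{|z|^2}$. On the real space $C_0[0,\infty)$, define the seminorm

$$
\|f\|_*=\inf\Big\{\sup_{\xi\ge0}\Big|f(\xi)-\operatorname{Re}\sum_jc_je^{-z_j\xi}\Big|+\frac1{\sqrt N}\sum_j|c_j|e^{|z_j|^2/2}\Big\}.
$$

The infimum runs over finite sums with $c_j\in\mathbb C$ and $z_j\in\mathbb H$. Using $h_i=\operatorname{Re}\sum_jc_je_i(z_j)$ in (10) yields

$$
r_{\rm sKL}\le\|F\|_*+\frac7{\rho\sqrt N}. \tag{11}
$$

Since $\|f\|_*\le\|f\|_\infty$, the Hahn–Banach and Riesz theorems provide a signed measure $\Delta$ with $\int F\,d\Delta=\|F\|_*$ and $|\int f\,d\Delta|\le\|f\|_*$ for all $f$. Let $G$ be its Laplace transform. Testing with $f=\operatorname{Re}(ce^{-z\xi})$, $|c|=1$, gives

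$$
|G(z)|\le\min\{1,N^{-1/2}e^{|z|^2/2}\}=e^{-L\psi(z/R)}.
$$

Unless $G\equiv0$, the function $-L^{-1}\log|G(Rz)|$ is thus a superharmonic majorant of $\psi$. In either case,

$$
\|F\|_*\le\int_1^\infty e^{-\rho t}|G(t)|\frac{dt}t,\qquad|G(t)|\le e^{-LV(t/R)}. \tag{12}
$$

In case (iii) we have $\rho\ge R$. Since $V(t)\ge\psi(t)\ge1-t$, the integrand is at most $N^{-1/2}e^{-\rho t/2}$. Equation (11) gives the claim.

In case (ii), we may assume $\theta_N\ge1$. Substitute $t=R^3w$, so that $w\ge R^{-3}$. The quantity $e^{-\rho t}|G(t)|$ has three upper bounds:

- It is at most $e^{-E_N}$ everywhere, by the definition of $\Phi$.
- It is at most $e^{-w}$ for $w\ge1$.
- It is at most $\exp(-cw^{-2/3})$ for $w\le1$, by Lemma 1(a) of Appendix B and $R^{-2}+w\le2w^{2/3}$.

Taking $s=w$ on $w\ge1$ and $s=w^{-2/3}$ on $w\le1$, we find

$$
\|F\|_*\le C\int_1^\infty\min\{e^{-E_N},e^{-cs}\}\,ds\le C(1+E_N)e^{-E_N}.
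$$

By Lemma 1(d), $E_N\le\min\{L,\sqrt{2\theta_N}\}$. This shows that the last term of (11) is at most $Ce^{-E_N}$. For $\rho\ge1$ that is immediate. For $\rho<1$, use $1/\rho\le R^3$ and $E_N\le\sqrt2R^{3/2}$.

Finally, $N\le m$ and monotonicity of $\Phi$ give $E_N\ge E\log N/\log m$. Lemma 1(d) gives $E\ge c\sqrt\theta\to\infty$. Hence $r_{\rm sKL}\le e^{-(1-o(1))E}$. ∎

### 5. Proof of Theorem 4: lower bounds

We use the method of two priors [14]. In this subsection $m$ is large, and

$$
R=\sqrt{\log m},\qquad L=R^2/2,\qquad T=R^3,\qquad a=2\rho/R,\qquad\theta=\rho T.
$$

**Step 1: reduction and a two-point bound.** Suppose that an estimate has error at most $r$. It yields an estimate of $\sum_ip_i\log q_i$ with the same error. Apply this estimate to all permutations of the coordinates in $S$ and average. The noise law and the parameter set are invariant, so the result $W$ estimates

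$$
U(\mathbf q)=\frac1m\sum_i\log q_i
$$

with error at most $r$. In particular, $|W-U|\le10r$ with probability at least $0.99$ for every admissible $\mathbf q$.

Split $S$ into blocks of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=m-m_1$. We set $\mathbf q=0$ outside $S$, specify the first block, and spread the remaining mass equally over the second. The result is admissible if the entries of the first block are at least $\tau$ and sum to at most $1/2$.

First let all entries of the first block equal $b\in[\tau,\tau+h]$, where $h=\min(\sigma,\tau)/\sqrt m$. Then

$$
\frac{dU}{db}=\frac{m_1}m\Big(\frac1b-\frac{m_2}{1-m_1b}\Big)\ge\frac1{12\tau}.
$$

The two endpoint vectors have Euclidean distance at most $\sigma$, so their data laws have total variation distance at most $1/2$. The two events $|W-U|\le10r$ must therefore intersect, and

$$
r\ge\frac{\min(1,1/\rho)}{240\sqrt m}. \tag{13}
$$

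This proves the lower bound in (iii). From now on, assume $\theta\ge1$.

**Step 2: two priors.** Fix a regular majorant $v=\nu\log(1/|g|)$, as defined in Appendix B. Constants may now depend on $v$. Let $k$ be the least even integer with $k\ge\nu L+3$, and set

$$
\Gamma(w)=g(R^2w)^k\,\frac{w^{12}}{(1+w)^{14}}.
$$

As $g$ is holomorphic near $\overline{\mathbb H}\cup\{\infty\}$, we have $|g^{(l)}(z)|\le C|z|^{-l-1}$ on $\overline{\mathbb H}$ for $l=1,2,3$. The $l$th derivative of $w\mapsto g(R^2w)$ is therefore bounded by $CR^{-2}|w|^{-l-1}$. We also have $k\le CR^2$, $|g|\le1$ and $|g|^{k-3}\le e^{-L\psi}$.

By the chain rule, the $l$th derivative of $g(R^2w)^k$ is bounded by $C\max(1,|w|^{-2l})e^{-L\psi(R^2w)}$. The product rule now gives

$$
|\Gamma^{(l)}(w)|\le C\min(|w|^6,|w|^{-2})\,e^{-L\psi(R^2w)}\qquad(w\in\overline{\mathbb H},\ 0\le l\le3). \tag{14}
$$

Thus $\Gamma$ lies in the Hardy space $H^2(\mathbb H)$. By the Paley–Wiener theorem, it is the Laplace transform of a real function $\gamma\in L^2(0,\infty)$. Plancherel's theorem and (14) give $\int(1+u^6)\gamma^2du\le C$. By Cauchy–Schwarz, there is a constant $c_0>0$ with

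$$
c_0\int(1+u^2)|\gamma|\,du\le\tfrac16.
$$

Since $\Gamma(0)=\Gamma'(0)=0$, we also have $\int\gamma\,du=\int u\gamma\,du=0$.

Let $\gamma_\pm$ be the positive and negative parts of $\gamma$. Define probability measures on $[0,\infty)$ by

$$
\mu_\pm=\big(c_0\gamma_\pm(u)+(1+u)^{-4}\big)du+\alpha_0\delta_0,\qquad\alpha_0=\tfrac23-c_0\int\gamma_+du\ge\tfrac12.
$$

They have a common mean $\bar u\le1/4$ and second moments at most $1/2$. From $\log(1+u/\theta)=\int_0^\infty e^{-\theta w}(1-e^{-uw})\,dw/w$ we get

$$
\int\log(1+u/\theta)\,d(\mu_--\mu_+)=c_0J,\qquad J=\int_0^\infty e^{-\theta w}\Gamma(w)\frac{dw}w. \tag{15}
$$

The last integrand is nonnegative because $k$ is even.

**Step 3: the priors cannot be distinguished.** Let $f_\pm$ be the density of $u/T+Z$, where $u\sim\mu_\pm$ and $Z$ is an independent standard Gaussian. The atom at zero gives $f_-(y)\ge ce^{-y^2/2}$. For $y\ge0$, the mass of $\mu_-$ on $[Ty,T(y+1)]$ gives $f_-(y)\ge cT^{-3}(1+y)^{-4}$.

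Put $f=f_+-f_-$ and $G(z)=c_0\Gamma(z/T)$. The two-sided Laplace transform of $f$ is $G(z)e^{z^2/2}$. By (14), for $z\in\overline{\mathbb H}$ and $l\le2$,

$$
|G^{(l)}(z)|^2e^{-|z|^2}\le\frac{C|z|^{12}}{mT^{12}}\,e^{-(|z|^2-R^2)_+}. \tag{16}
$$

Apply Plancherel's theorem to $G(is)e^{-s^2/2}$ and its second derivative. This gives

$$
\int_0^\infty\frac{f^2}{f_-}dy\le CT^3\int_{\mathbb R}(1+y^4)f^2dy\le\frac C{mT^9}\int_{\mathbb R}(1+|s|)^{16}e^{-(s^2-R^2)_+}ds\le\frac C{mR^{10}}.
$$

For $y\le0$, completing the square shows that $e^{y^2/2}\le C\int_0^\infty e^{-2\alpha y-2\alpha^2}d\alpha$. Plancherel's theorem on each line $\operatorname{Re}z=\alpha$, followed by (16), gives

$$
\int_{-\infty}^0\frac{f^2}{f_-}dy\le C\int_0^\infty\!\!\int_{\mathbb R}|G(\alpha+is)|^2e^{-\alpha^2-s^2}ds\,d\alpha\le\frac{CR^{14}}{mT^{12}}.
$$

Hence $\chi^2(f_+\|f_-)=o(1/m)$. Since $1+\chi^2$ is multiplicative under products, the total variation distance between the $m_1$-fold product laws tends to zero.

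**Step 4: from the priors to the error.** In the first block, take $q_i=\tau(1+u_i/\theta)$ with independent $u_i\sim\mu_\pm$. Then $(y_i-\tau)/\sigma$ has density $f_\pm$. Let $q_*$ be the common entry of the second block. Let $\bar q$ be its value when all $u_i=\bar u$, which is the same for both priors.

By Chebyshev's inequality, with probability at least $0.98$ both first-block sums $\sum u_i$ and $\sum\log(1+u_i/\theta)$ lie within $10\sqrt m$ of their means. On this event the following hold.

- We have $\sum u_i\le m_1$. So the first block has mass at most $1/2$, and $\mathbf q$ is admissible.
- We have $|\log q_*-\log\bar q|\le10/\sqrt m$. So $U(\mathbf q)$ is within $20/\sqrt m$ of
$$
U_\pm=\frac{m_1}m\Big(\log\tau+\int\log(1+u/\theta)\,d\mu_\pm\Big)+\frac{m_2}m\log\bar q.
$$
- We have $\sqrt{m_2}\,|q_*-\bar q|/\sigma\le15/T$. So replacing $q_*$ by $\bar q$ changes the conditional data law by at most $15/T$ in total variation.

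Let $\mathbb P_\pm$ be the data laws when the first block is drawn from the prior and the second block has mean $\bar q$. The three facts above give

$$
\mathbb P_\pm\big(|W-U_\pm|\le10r+20/\sqrt m\big)\ge0.97-o(1).
$$

By Step 3, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ tends to zero, so the two events intersect. Equation (15) then gives $c_0J/3\le20r+40/\sqrt m$. Combining this with (13), we obtain

$$
r_*\ge\frac{cJ}{1+\rho}. \tag{17}
$$

**Step 5: the exponent.** Substitute $w=t/R^2$ in (15) and use $k\le\nu L+5$:

$$
J\ge\int_0^\infty e^{-L(at+v(t))}\,e^{-5v(t)/\nu}\,\frac{(t/R^2)^{12}}{(1+t/R^2)^{14}}\,\frac{dt}t. \tag{18}
$$

For (ii), it suffices to consider subsequences along which $a\to a_0\in[0,2]$. Fix $\delta\in(0,1)$.

Suppose $a_0>0$. By Lemma 1(b) and continuity, we can choose $v$ so that $at+v(t)\le\Phi(a)+\delta$ on a fixed compact interval of positive length, for all large $m$. Equations (17) and (18) give

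$$
r_*\ge cR^{-25}e^{-E-\delta L}.
$$

Here $E/L\to\Phi(a_0)>0$, and $\delta$ is arbitrary. This is the required bound.

Suppose $a_0=0$, and put $\kappa'=\kappa+\delta$. By Lemma 1(c), we can choose $v$ with $v(t)\le\kappa'/t$ for all large $t$. Restrict (18) to $[t_*,(1+\delta)t_*]$, where $t_*=\sqrt{\kappa'/a}\to\infty$. On this interval, $at+v(t)\le(2+\delta)\sqrt{\kappa'a}$. Moreover,

$$
t_*/R^2=\sqrt{\kappa'/(2\theta)}\le1,\qquad L\sqrt a=\sqrt{\theta/2},\qquad1+\rho\le2\theta.
$$

It follows that

$$
r_*\ge c\,\theta^{-7}\exp\big(-(1+\delta/2)\sqrt{2\kappa'\theta}\big). \tag{19}
$$

By Lemma 1(d), $E\sim\sqrt{2\kappa\theta}$ in this case. Since $\theta\to\infty$ and $\delta$ is arbitrary, (ii) follows.

For necessity in (i), suppose that $\theta\le\theta_0$ along a subsequence, where $\theta_0\ge1$ is fixed. Decreasing $\sigma$ cannot increase $r_*$, since an estimate may add independent Gaussian noise and average over it. We may therefore assume $\theta=\theta_0$. Then $a=2\theta_0/R^4\to0$, and (19) bounds $r_*$ away from zero. ∎

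## Appendix B: The obstacle problem

Let $\nu>0$. Let $g\not\equiv0$ be holomorphic near $\overline{\mathbb H}\cup\{\infty\}$ in the Riemann sphere and real on $(0,\infty)$. We call $v=\nu\log(1/|g|)$ a *regular majorant* if $v\ge\psi$ on $\overline{\mathbb H}$. Such a function is superharmonic, so $v(t)\ge V(t)$.

We use the Lelong–Bremermann lemma [15] in the following form. A continuous subharmonic function on a planar domain can be approximated, uniformly on compact subsets, by functions $\nu\max_j\log|f_j|$, with $\nu>0$ and finitely many $f_j$ holomorphic on the domain.

**Lemma 1.**

*(a) For all $t>0$, we have $c/(1+t)\le V(t)\le\min\{1,4/(5t)\}$.*

*(b) For each $t,\delta>0$, some regular majorant satisfies $v(t)\le V(t)+\delta$.*

*(c) The limit $\kappa=\lim_{t\to\infty}tV(t)$ exists and lies in $[4/(3\pi),4/5]$. For each $\delta>0$, a single regular majorant satisfies $tv(t)\le\kappa+\delta$ for all large $t$.*

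*(d) The function $\Phi$ is positive, continuous and nondecreasing on $(0,\infty)$. It satisfies $\Phi(a)\le\min\{1,2\sqrt a\}$, and $\Phi(a)\sim2\sqrt{\kappa a}$ as $a\to0$.*

**Proof of (a).** By the minimum principle, every superharmonic majorant of $\psi$ dominates the Poisson integral of the boundary values of $\psi$. Thus

$$
V(t)\ge\frac1\pi\int_{-1}^1\frac{t(1-s^2)}{t^2+s^2}\,ds.
$$

The right-hand side is positive and continuous. It tends to $1$ as $t\to0$ and is asymptotic to $4/(3\pi t)$ as $t\to\infty$. This proves the lower bound.

For the upper bound, the harmonic functions $1$ and $\frac45\operatorname{Re}(z+\frac12)^{-1}$ both dominate $\psi$. For the second, put $b=|z|\le1$ and $\alpha=\operatorname{Re}z\in[0,b]$. We need

$$
\tfrac45(\alpha+\tfrac12)\ge(1-b^2)(b^2+\alpha+\tfrac14).
$$

This is linear in $\alpha$, so the endpoints suffice. They follow from $(1-b^2)(b^2+\frac14)\le\frac{25}{64}$ and $(1-b^2)(b+\frac12)<0.76$. The latter product is largest at $b=(\sqrt{13}-1)/6$.

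**Proof of (b).** Choose a superharmonic $u\ge\psi$ with $u(t)\le V(t)+\delta$. The map $\phi(\zeta)=t(1+\zeta)/(1-\zeta)$ sends the unit disc onto $\mathbb H$, and $\psi\circ\phi$ is uniformly continuous on the closed disc.

Take $b<1$ close to $1$, and convolve $u(\phi(b\zeta))$ with a narrow radial mollifier. The result $\tilde u$ is continuous and superharmonic on a disc of radius greater than $1$. It satisfies $\tilde u(0)\le u(t)$, and $\tilde u\ge\psi\circ\phi-\delta$ on the closed unit disc.

Apply the Lelong–Bremermann lemma to $-\tilde u$, and keep a function $f=f_j$ that attains the maximum at $0$. Then

$$
\nu\log\frac1{|f(\zeta)|}\ge\tilde u(\zeta)-\delta\quad(|\zeta|\le1),\qquad\nu\log\frac1{|f(0)|}\le\tilde u(0)+\delta.
$$

Define $g(\phi(\zeta))=e^{-4\delta/\nu}f(\zeta)\overline{f(\bar\zeta)}$. Since $\psi$ is invariant under conjugation, $v=\frac\nu2\log(1/|g|)$ is a regular majorant. It satisfies $v(t)\le V(t)+4\delta$, and $\delta$ was arbitrary.

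**Proof of (c).** Define $\kappa=\liminf_{t\to\infty}tV(t)$. The proof of (a) places it in the stated interval. Fix $\delta\in(0,1/5)$. By (b), there are arbitrarily large $Q\ge4$ and regular majorants $v=\nu\log(1/|g|)$ with

$$
Q^2v(Q^2)\le\kappa+\delta\le1.
$$

Let $w_j$ be the finitely many zeros of $g$ in $\mathbb H$, counted with multiplicity. The Poisson–Jensen formula reads $v(z)=\int K(z,w)\,\mu(dw)$. Here $\mu\ge0$ has atoms $2\nu\operatorname{Re}w_j$ at the zeros and density $v(is)/\pi$ on the imaginary axis. The kernel is

$$
K(z,w)=\frac1{2\operatorname{Re}w}\log\Big|\frac{z+\bar w}{z-w}\Big|\quad(w\in\mathbb H),\qquad K(z,is)=\frac{\operatorname{Re}z}{|z-is|^2}.
$$

From $|z+\bar w|^2-|z-w|^2=4\operatorname{Re}z\operatorname{Re}w$ we obtain

$$
\frac{\operatorname{Re}z}{|z+\bar w|^2}\le K(z,w)\le\frac{\operatorname{Re}z}{|z-w|^2}. \tag{20}
$$

Let $v_Q$ be the part of the integral over $|w|\le Q$. Using (20) at $z=Q^2$ gives

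$$
\mu(|w|\le Q)\le(\kappa+\delta)(1+1/Q)^2.
$$

For $z\in\mathbb H$ with $|z|\le2$ and for $|w|>Q$, equation (20) also gives $K(z,w)\le8/|w|^2\le32K(Q^2,w)$. Hence $v(z)-v_Q(z)\le32/Q^2\le\delta$ for such $z$, once $Q$ is large.

Now define

$$
\tilde v(z)=v_Q(z+\delta)+6\delta\operatorname{Re}\frac1{1+z}.
$$

This function is nonnegative on $\overline{\mathbb H}$. For $|z|\le1$, its first term is at least $\psi(z)-3\delta$, because $\psi$ is $2$-Lipschitz. Its second term is at least $3\delta$ there. Thus $\tilde v\ge\psi$.

To see that $\tilde v$ is regular, write $v_Q=\nu\log(1/|g_Q|)$ with

$$
g_Q(z)=\prod_{|w_j|\le Q}\frac{z-w_j}{z+\bar w_j}\cdot\exp\Big(\frac1\pi\int_{-Q}^Q\frac{\log|g(is)|}{z-is}\,ds\Big).
$$

This function is holomorphic on $\mathbb H$ and near $\infty$, and it is real on $(0,\infty)$ by symmetry. So $g_Q(z+\delta)\exp\big(-6\delta/(\nu(1+z))\big)$ has the required properties.

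By (20),

$$
\limsup_{t\to\infty}t\tilde v(t)\le(\kappa+\delta)(1+1/Q)^2+6\delta.
$$

The right-hand side can be made arbitrarily close to $\kappa$. Since $V\le\tilde v$, both claims follow.

**Proof of (d).** As an infimum of increasing affine functions, $\Phi$ is nondecreasing and concave, hence continuous on $(0,\infty)$. Positivity and the upper bounds follow from (a).

Taking $t=\sqrt{\kappa/a}$ gives $\Phi(a)\le(2+o(1))\sqrt{\kappa a}$. Conversely, fix $\delta\in(0,\kappa)$ and choose $t_1$ with $tV(t)\ge\kappa-\delta$ for $t\ge t_1$. For these $t$, we have $at+V(t)\ge2\sqrt{(\kappa-\delta)a}$. For $t<t_1$, we have $V(t)\ge c/(1+t_1)$, which exceeds that bound when $a$ is small. ∎
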